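# On a Short Proof of the Quadratic Convergence of the Levenberg-Marquardt Method under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yuan [4] proved that the Levenberg-Marquardt method for $F(x)=0$ with $\mu_k=\|F(x_k)\|^\delta$, $\delta\in[1,2]$, converges quadratically to a solution if it starts close enough to a solution near which the Jacobian is Lipschitz continuous and $\|F(x)\|$ provides a local error bound. This paper gives a short proof of their theorem for the whole range of $\delta$, with explicit constants. The proof combines the triangle inequality with one comparison of two values of the subproblem objective. It needs no singular value decomposition, no preliminary superlinear rate and no error bound for the gradient of $\|F(x)\|^2$.

*AMS Subject Classifications:* 65H10, 65K05, 90C30.

*Keywords:* Nonlinear equations, Levenberg-Marquardt method, local error bound, quadratic convergence.

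## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. Norms are 2-norms unless stated otherwise, and we write $F_k=F(x_k)$, $J_k=J(x_k)$. Given $x_k$ and a parameter $\mu_k>0$, the Levenberg-Marquardt method [8], [9] takes the step

$$d_k=-(J_k^TJ_k+\mu_kI)^{-1}J_k^TF_k, \tag{1.2}$$

which is the minimizer of the strictly convex quadratic function

$$\varphi_k(d)=\|F_k+J_kd\|^2+\mu_k\|d\|^2. \tag{1.3}$$

When solutions are not isolated, the following condition takes the place of nonsingularity of the Jacobian.

**Definition 1.1:** *The function $\|F(x)\|$ provides a local error bound with constant $c>0$ on a set $N$ meeting $X^*$ if $c\operatorname{dist}(x,X^*)\le\|F(x)\|$ for every $x\in N$.*

Under this condition and Lipschitz continuity of $J$, Yamashita and Fukushima [12] showed that $\operatorname{dist}(x_k,X^*)$ locally tends to zero quadratically when $\mu_k=\|F_k\|^2$. They compare $\varphi_k(d_k)$ with the value of $\varphi_k$ at the step to a nearest solution. For $\mu_k=\|F_k\|^\delta$ with $\delta\in[1,2]$, Fan and Yuan [4] obtained only the order $(2+\delta)/2$ from that comparison. They then raised the order to two, for the iterates themselves, using the singular value decomposition of $J_k$ and matrix perturbation theory. This strategy is still in use, see [3].

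A shorter route, which avoids singular values, goes back to Fischer [5] and was developed by Behling and Fischer [1]; see also the survey [6]. Besides a bound on the step, it has two ingredients. One derives a second error bound, for the stationarity equation $J(x)^TF(x)=0$, and one uses the optimality condition of the subproblem to show that $x_{k+1}$ solves a small perturbation of that equation. Extensions to convex constraints and composite problems, with steps that satisfy approximate optimality conditions, are given by Marumo, Okuno and Takeda [10], [11].

We show that the comparison of Yamashita and Fukushima already gives the full theorem of Fan and Yuan. The order is lost only when the term $\mu_k\|d_k\|^2$ in $\varphi_k(d_k)$ is discarded. A step that ends near $X^*$ must be almost as long as $\operatorname{dist}(x_k,X^*)$, so this term cancels most of the term responsible for the loss. This observation, inequality (2.9) below, replaces both the spectral analysis and the two ingredients of the stationarity argument.

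The other parts of our proof are known. The comparison and the step bound come from [12], and summing the steps is standard (see [4], [5], [7]). The triangle inequality that we use also appears in [4], where it converts a rate for distances into a rate for steps. Absorbing a term that contains the unknown distance is familiar from the stability theory of minimizers under quadratic growth [2, Sect. 4.4]. We do not know of an earlier use of the cancellation for this method, although we have not examined every later analysis. No result from these works is assumed below.

Section 2 contains the complete proof of the main theorem, [4, Theorem 2.2]. In Sect. 3, we deduce the quadratic rate of the method with line search.

## 2. Local Convergence of the Levenberg-Marquardt Method

Fix $x^*\in X^*$ and let $N(x^*,b)=\{x:\|x-x^*\|\le b\}$. The hypotheses are those of [4].

**Assumption 2.1:** *There are positive constants $b$, $L$ and $c$ such that*

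*(a) $\|J(y)-J(x)\|\le L\|y-x\|$ for all $x,y\in N(x^*,b)$;*

*(b) $\|F(x)\|$ provides a local error bound with constant $c$ on $N(x^*,b)$.*

**Assumption 2.2:** *The parameter is $\mu_k=\|F_k\|^\delta$, with $\delta\in[1,2]$.*

In this section $x_{k+1}=x_k+d_k$, where $d_k$ is given by (1.2), and $d_k=0$ if $F_k=0$. We put $p_k=\operatorname{dist}(x_k,X^*)$ and let $\bar x_k$ be a point of the closed set $X^*$ nearest to $x_k$.

Integrating $J$ along a segment and using (a), we get

$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^2,\qquad x,y\in N(x^*,b). \tag{2.1}$$

Let $M>0$ be a bound for $\|J\|$ on $N(x^*,b)$. Any solution nearest to a point of $N(x^*,b/2)$ lies in $N(x^*,b)$, so

$$\|F(x)\|\le M\operatorname{dist}(x,X^*),\qquad x\in N(x^*,b/2). \tag{2.2}$$

We use the constants

$$K=\sqrt{1+\frac{L^2}{c^2}},\qquad C=\frac{2L(1+K^2)}{c}+\frac{2M}{c^2},\qquad \varepsilon=\min\left\{\frac{b}{1+K},\ \frac1M,\ \frac1{2C}\right\}.$$

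**Lemma 2.1:** *Let Assumptions 2.1 and 2.2 hold. If $x_k\in N(x^*,\varepsilon)$, then*

$$\|d_k\|\le Kp_k \tag{2.3}$$

*and*

$$p_{k+1}\le Cp_k^2. \tag{2.4}$$

*Proof:* We may suppose that $F_k\ne0$. Since $p_k\le\varepsilon\le b/2$, we have $\bar x_k\in N(x^*,b)$, and (2.2) gives $\|F_k\|\le M\varepsilon\le1$. Hence

$$c^2p_k^2\le\|F_k\|^2\le\mu_k\le\|F_k\|\le Mp_k. \tag{2.5}$$

As $d_k$ minimizes $\varphi_k$,

$$\varphi_k(d_k)\le\varphi_k(\bar x_k-x_k). \tag{2.6}$$

By (2.1) and $F(\bar x_k)=0$, this yields

$$\|F_k+J_kd_k\|^2+\mu_k\|d_k\|^2\le L^2p_k^4+\mu_kp_k^2. \tag{2.7}$$

Thus $\|d_k\|^2\le p_k^2+L^2p_k^4/\mu_k\le K^2p_k^2$ by (2.5), which proves (2.3). In particular, $x_{k+1}\in N(x^*,(1+K)\varepsilon)\subset N(x^*,b)$.

The triangle inequality gives

$$p_k\le\|d_k\|+p_{k+1}, \tag{2.8}$$

and therefore

$$p_k^2-\|d_k\|^2=2p_k(p_k-\|d_k\|)-(p_k-\|d_k\|)^2\le2p_kp_{k+1}. \tag{2.9}$$

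So (2.7) implies $\|F_k+J_kd_k\|^2\le L^2p_k^4+2\mu_kp_kp_{k+1}$. Using the error bound at $x_{k+1}$, (2.1), (2.3) and the arithmetic-geometric mean inequality, we obtain

$$\begin{aligned}
c\,p_{k+1}\le\|F_{k+1}\|&\le\|F_k+J_kd_k\|+L\|d_k\|^2\\
&\le L(1+K^2)p_k^2+\sqrt{2\mu_kp_kp_{k+1}}\\
&\le L(1+K^2)p_k^2+\frac{\mu_kp_k}{c}+\frac c2\,p_{k+1}.
\end{aligned}$$

Moving the last term to the left and using $\mu_k\le Mp_k$ gives (2.4). □

**Theorem 2.1:** *Let Assumptions 2.1 and 2.2 hold, and let $\|x_0-x^*\|\le\varepsilon/(1+2K)$. Then $\{x_k\}$ stays in $N(x^*,\varepsilon)$ and converges to a solution $\bar x$ of (1.1), and*

$$\|x_{k+1}-\bar x\|\le2KC\,\|x_k-\bar x\|^2\qquad\text{for all }k\ge0.$$

*Proof:* We claim that

$$\|x_k-x^*\|+2Kp_k\le\varepsilon \tag{2.10}$$

for every $k$. This holds for $k=0$ because $p_0\le\|x_0-x^*\|$. If it holds for $k$, Lemma 2.1 gives $\|d_k\|\le Kp_k$ and $p_{k+1}\le C\varepsilon p_k\le p_k/2$. On passing to $k+1$, the first term of (2.10) therefore increases by at most $Kp_k$ and the second decreases by at least $Kp_k$. The claim follows by induction.

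Consequently $p_{k+1}\le p_k/2$ and $\sum_{j\ge k}\|d_j\|\le2Kp_k$ for all $k$. Thus $\{x_k\}$ has a limit $\bar x$, which lies in $X^*$ because $p_k\to0$. Finally,

$$\|x_{k+1}-\bar x\|\le\sum_{j\ge k+1}\|d_j\|\le2Kp_{k+1}\le2KCp_k^2\le2KC\|x_k-\bar x\|^2.\qquad\square$$

**Remark:** *The only property of the step used above is (2.6). No inner product, convexity or optimality condition of the subproblem enters. Lemma 2.1 and Theorem 2.1 therefore hold, with the same proofs, in two more general settings.*

*(i) Arbitrary norms are chosen on $\mathbb R^n$ and $\mathbb R^m$, with the induced norm for $J$, and $d_k$ is any minimizer of (1.3).*

*(ii) The iterates are confined to a closed, possibly nonconvex, set $\Omega$ containing $x^*$ and $x_0$, and $d_k$ is a global minimizer of (1.3) subject to $x_k+d\in\Omega$. Here $X^*$ is replaced throughout by $X^*\cap\Omega$, and the error bound for this set is assumed on $\Omega\cap N(x^*,b)$.*

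*In both cases a minimizer exists by coercivity, and $\bar x_k-x_k$ is an admissible competitor.*

## 3. Convergence of the Method with Line Search

The globalized method of [4] tries the full step before searching along $d_k$. Its local rate does not depend on the line search, so we leave that unspecified.

**Algorithm 3.1:**

*Step 1: Choose $x_0\in\mathbb R^n$, $\delta\in[1,2]$ and $\eta\in(0,1)$, and put $k=0$.*

*Step 2: Terminate if $J_k^TF_k=0$. Otherwise compute $d_k$ from (1.2) with $\mu_k=\|F_k\|^\delta$.*

*Step 3: Take $\alpha_k=1$ if*

$$\|F(x_k+d_k)\|\le\eta\|F_k\|, \tag{3.1}$$

*and obtain $\alpha_k$ from a line search if not.*

*Step 4: Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.*

The next result is the rate assertion of [4, Theorem 3.1]. The other assertion of that theorem, stationarity of accumulation points under a Wolfe or Armijo search, is independent of the local analysis and is not treated here.

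**Theorem 3.1:** *Suppose that Algorithm 3.1 generates an infinite sequence $\{x_k\}$ with an accumulation point $x^*\in X^*$ at which Assumption 2.1 holds. Then $\alpha_k=1$ for all large $k$, and $\{x_k\}$ converges to $x^*$ quadratically.*

*Proof:* Choose $l$ such that $\|x_l-x^*\|\le\min\{\varepsilon/(1+2K),\ c\eta/(MC)\}$. Let $\{y_k\}_{k\ge l}$ be the full-step sequence of Sect. 2 started at $y_l=x_l$, and put $q_k=\operatorname{dist}(y_k,X^*)$. By Theorem 2.1 and its proof, $y_k\in N(x^*,\varepsilon)$ and $q_k\le q_l\le c\eta/(MC)$ for all $k\ge l$. Then (2.2), (2.4) and the error bound give

$$\|F(y_{k+1})\|\le MCq_k^2\le\eta\,c\,q_k\le\eta\|F(y_k)\|.$$

Each of these full steps passes the test (3.1), so by induction $\alpha_k=1$ and $x_k=y_k$ for all $k\ge l$. By Theorem 2.1 the sequence converges quadratically, and its limit must be the accumulation point $x^*$. □
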